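\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\dnn}{\mathtt{DNN}}
\newcommand{\Khat}{\widehat{K}}

\title{Deep Ridgelet Transform without Schur's Lemma:\\ A Telescoping Sum Proves the Reconstruction Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The reconstruction formula of Sonoda, Hashimoto, Ishikawa and Ikeda says that, on an irreducible subspace, the deep ridgelet transform is a right inverse of the formal deep network up to a constant. We derive it from one orthogonal projection and one telescoping sum. The proof also establishes that the transform is bounded, and it uses neither Schur's lemma nor any spectral theory.
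\end{abstract}

\section{Introduction}
A network is universal for a class $\calH$ of functions if, for each target $f \in \calH$, the \emph{DNN equation}
\begin{align}
    \dnn[\gamma] = f
\end{align}
can be solved for the parameter $\gamma$. \citet{Sonoda2023} solved it in closed form for \emph{formal deep networks}, whose hidden layers are the elements of a locally compact group $G$ and whose output layer is a function $\psi$. Their main theorem is the \emph{reconstruction formula} $\dnn_\psi[R_\psi[f]] = c_\psi f$, where $R_\psi$ is the \emph{deep ridgelet transform}. It has two hypotheses: $G$ acts irreducibly on $\calH$, and the single function $R_\psi[\psi]$ is square integrable on $G$.

When $R_\psi : \calH \to L^2(G)$ is known to be bounded, the formula follows by applying Schur's lemma to $\dnn_\psi \circ R_\psi$. This is the argument of \citet{Sonoda2023}. Schur's lemma for Hilbert spaces is usually derived from the spectral theorem \citep[Theorem~3.5]{Folland2015}.

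The hypotheses, however, do not say that $R_\psi$ is bounded, or even that $R_\psi[f] \in L^2(G)$ for every $f$. This point is not checked in \citet{Sonoda2023}, and the more general sequel \citep{Sonoda2025} assumes boundedness of the composite operator. The survey of \citet[Proposition~2.21]{Berge2021} calls the step ``rather tricky'' and refers elsewhere for it. Complete proofs belong to the theory of square-integrable representations, due to \citet{Godement1947} for unimodular groups and to \citet{Duflo1976}, \citet{Carey1976} and \citet{Grossmann1985}, among others, in general. The shortest one known to us \citep[see][]{Grossmann1985,Fuhr2005} shows that $R_\psi$ is a closed operator and invokes an extension of Schur's lemma to closed operators. The difficulty then lies in that extension. It is obtained either from the spectral theory of unbounded operators, or by passing to the graph and using the bounded Schur lemma, for which one still has to construct a spectral projection or an operator square root.

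In this note, we remove both forms of Schur's lemma. We apply the transform and the network alternately, dividing each time by a number $t > \sqrt{c_\psi}$. A telescoping sum shows that the iterates of some nonzero function tend to zero. Such functions satisfy $\|R_\psi[f]\| \le t\|f\|$, and irreducibility makes them dense. Hence $\|R_\psi\| \le \sqrt{c_\psi}$, and the formula follows because $\psi$ attains this bound.

The idea of selecting vectors by the growth of their iterates, and of controlling them by convexity, goes back to \citet{Lengyel1936}; \citet{Leinfelder1979,Leinfelder2017} developed it for unbounded operators. Our contribution is the telescoping proof that such a vector exists, applied directly to the transform and the network.

\section{Technical Backgrounds}
We recall the setting of \citet{Sonoda2023}. Beyond the definitions, the proof needs orthogonal projections, the Riesz representation theorem, and Fatou's lemma.

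\paragraph{Notation.}
Inner products are linear in the first argument. $C_c(G)$ is the space of continuous functions on $G$ with compact support.

\subsection{Calculus on Locally Compact Group}
Let $G$ be a locally compact group, not necessarily unimodular, with left and right Haar measures $\dd_l g$ and $\dd_r g$. Let $X$ be a transitive $G$-space with origin $o$, and let $\dd_l x$ be the invariant measure obtained as the image of $\dd_l g$ under $g \mapsto g(o)$. We write $L^2(G) := L^2(G,\dd_r g)$ and $L^2(X) := L^2(X,\dd_l x)$. The translations
\begin{align*}
    \Khat_g[\gamma](h) := \gamma(hg^{-1}), \quad g,h \in G,
\end{align*}
are unitary on $L^2(G)$. As usual, $C_c(G)$ serves as a space of test functions: if a continuous function and an $L^2$ function have the same integral against every member of $C_c(G)$, then they agree almost everywhere.

\subsection{Koopman Operator and Irreducibility}
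The \emph{Koopman operator} of $g \in G$ is $K_g[\psi] := \psi \circ g$. It preserves the norm of $L^2(X)$ because $\dd_l x$ is invariant, and $K_g K_h = K_{hg}$ by associativity. Thus $K_g$ is unitary with inverse $K_{g^{-1}}$. The map $g \mapsto K_g[\psi]$ is continuous, by the continuity of translations in $L^2(G,\dd_l g)$.

A linear subspace, closed or not, is \emph{invariant} if every $K_g$ maps it into itself. We say that $K$ is \emph{irreducible} on a closed invariant subspace $\calH$ if $\{0\}$ and $\calH$ are its only closed invariant subspaces. Taking closures, we see that in this case \emph{every nonzero invariant subspace of $\calH$ is dense in $\calH$}.

\section{Formal Deep Network}
The function $K_g[\psi] = \psi \circ g$ is a subnetwork with hidden layer $g$ and output layer $\psi$. The whole network is a weighted integral of these subnetworks.

\begin{definition}[Formal Deep Network]
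Let $\calH \subset L^2(X)$ be a closed invariant subspace and let $\psi \in \calH$. The network with weight function $\gamma$ on $G$ is
\begin{align}
    \dnn_\psi[\gamma] := \int_G \gamma(g)\, \psi \circ g \,\dd_r g. \label{eq:dnn}
\end{align}
\end{definition}

Like the dual voice transform with which \citet{Sonoda2023} identify it, this is a weak integral. That is, it is the element of $\calH$, if there is one, such that
\begin{align}
    \iprod{\dnn_\psi[\gamma], u} = \int_G \gamma(g) \iprod{K_g[\psi], u} \,\dd_r g \quad \mbox{for all } u \in \calH. \label{eq:weak}
\end{align}
Both sides vanish for $u \perp \calH$, so \eqref{eq:weak} then holds for all $u \in L^2(X)$. If $\gamma \in L^1(G)$, the right side has modulus at most $\|\gamma\|_{L^1}\|\psi\|\|u\|$, and so $\dnn_\psi[\gamma]$ exists by the Riesz theorem. Remark~\ref{rem:pointwise} treats the pointwise reading of \eqref{eq:dnn}.

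\section{Main Results}
The weight that represents a target function is its correlation with the subnetworks.

\begin{definition}[Deep Ridgelet Transform]
The transform of $f \in L^2(X)$ with respect to $\psi \in L^2(X)$ is the continuous function
\begin{align}
    R_\psi[f](g) := \iprod{f, K_g[\psi]}, \quad g \in G.
\end{align}
\end{definition}

\begin{theorem}[Reconstruction Formula] \label{thm:main}
Let $\calH \subset L^2(X)$ be a closed invariant subspace on which $K$ is irreducible. Let $\psi \in \calH$ be nonzero, with $c_\psi := \|R_\psi[\psi]\|_{L^2(G)}^2/\|\psi\|_{L^2(X)}^2 < \infty$. Then every $f \in \calH$ satisfies $R_\psi[f] \in L^2(G)$ and
\begin{align}
    \dnn_\psi[R_\psi[f]] = c_\psi f.
\end{align}
\end{theorem}

Here $c_\psi > 0$, since $R_\psi[\psi]$ is continuous and equals $\|\psi\|^2$ at the identity. So the weight $\gamma = R_\psi[f]/c_\psi$ solves the DNN equation, and the network is $\calH$-universal.

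\begin{proof}
Write $R := R_\psi$ and $c := c_\psi$. For $u \in \calH$ and $g,h \in G$,
\begin{align*}
    (RK_g u)(h) = \iprod{u, K_{g^{-1}}K_h\psi} = \iprod{u, K_{hg^{-1}}\psi} = (\Khat_g Ru)(h).
\end{align*}
Hence the subspace $\calD := \{u \in \calH \mid Ru \in L^2(G)\}$ is invariant. It contains $\psi$, so it is dense. For $\gamma \in L^2(G)$, let $R^*\gamma$ be the unique element of $\calH$, if there is one, such that
\begin{align}
    \iprod{R^*\gamma, u} = \iprod{\gamma, Ru} \quad \mbox{for all } u \in \calD. \label{eq:adjoint}
\end{align}
If $R^*\gamma$ exists, then $R^*\Khat_g\gamma = K_gR^*\gamma$, because $\iprod{K_gR^*\gamma, K_g u} = \iprod{\gamma,Ru} = \iprod{\Khat_g\gamma, RK_g u}$ for $u \in \calD$.

Fix $t > \sqrt{c}$. Let $B$ stand for $R/t$ on $\calD$, and for $R^*/t$ on the domain of $R^*$. Thus $B$ goes back and forth between $\calH$ and $L^2(G)$. For $v$ in one of these two spaces and $w$ in the other,
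\begin{align}
    Bv \mbox{ is defined and equals } w
    \quad\Longleftrightarrow\quad
    \iprod{w,y} = \iprod{v,By} \mbox{ for all } y, \label{eq:dual}
\end{align}
where $y$ runs over the domain of $B$ in the space of $w$. This restates \eqref{eq:adjoint}, except for the direction $\Leftarrow$ when $v \in \calH$. In that case take $y \in C_c(G)$. By \eqref{eq:weak} we have $R^*y = \dnn_\psi[y]$ and $t\iprod{w,y} = \iprod{v,R^*y} = \int_G (Rv)\,\overline{y}\,\dd_r g$. Hence $Rv = tw$, as required.

\medskip\noindent
\emph{Step 1: The iterates of some nonzero function tend to zero.}
Put $Q(y) := \|y\|^2 - \|By\|^2$. Let $y$ and $z$ lie in the domain of $B$, in opposite spaces. Expanding the squares and using $\iprod{y,Bz} = \iprod{By,z}$, we get
\begin{align}
    \|y - Bz\|^2 = \|By - z\|^2 + Q(y) - Q(z) \ge Q(y) - Q(z). \label{eq:key}
\end{align}
Consider the Hilbert space $\calH \oplus L^2(G) \oplus \calH \oplus L^2(G) \oplus \cdots$ of square-summable sequences, indexed from $0$. It contains the vector $\Psi := (\psi,0,0,\ldots)$ and the linear subspace $\calV$ of all sequences
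\begin{align*}
    (By_1,\ By_2 - y_1,\ By_3 - y_2,\ \ldots),
\end{align*}
where $y_n$ lies in the domain of $B$ in the $n$-th summand, and only finitely many $y_n$ are nonzero. Put $y_0 := \psi$. By \eqref{eq:key}, the squared distance from $\Psi$ to such a sequence is
\begin{align}
    \sum_{n \ge 0} \|y_n - By_{n+1}\|^2
    \ge \sum_{n \ge 0} \bigl(Q(y_n) - Q(y_{n+1})\bigr)
    = Q(\psi) = \Bigl(1 - \frac{c}{t^2}\Bigr)\|\psi\|^2 > 0. \label{eq:telescope}
\end{align}
So $\Psi$ is not in the closure of $\calV$, and its orthogonal projection $v = (v_0,v_1,\ldots)$ onto $\calV^\perp$ is nonzero. Moreover $v_0 \neq 0$, since $\iprod{v_0,\psi} = \iprod{v,\Psi} = \|v\|^2$. Testing $v$ against the elements of $\calV$ in which only $y_{n+1} = y$ is nonzero gives $\iprod{v_{n+1},y} = \iprod{v_n,By}$. By \eqref{eq:dual}, this means $v_{n+1} = Bv_n$. Therefore $\|B^n v_0\| = \|v_n\| \to 0$.

\medskip\noindent
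\emph{Step 2: The transform is bounded by $\sqrt{c}$.}
The linear subspace
\begin{align*}
    \calM := \{u \in \calH \mid B^n u \mbox{ is defined for all } n, \mbox{ and } \|B^n u\| \to 0\}
\end{align*}
is invariant, because $B$ intertwines the unitary operators $K_g$ and $\Khat_g$. It contains $v_0$, so it is dense. For $u \in \calM$, put $a_n := \|B^n u\|^2$. By \eqref{eq:dual},
\begin{align*}
    a_n = \iprod{B^{n-1}u, B^{n+1}u} \le \tfrac12 (a_{n-1} + a_{n+1}), \quad n \ge 1.
\end{align*}
The increments $a_{n+1} - a_n$ are thus nondecreasing. They tend to $0$, so $a_1 \le a_0$, that is, $\|Ru\| \le t\|u\|$.

Given $f \in \calH$, choose $u_k \in \calM$ with $u_k \to f$. Then $Ru_k \to Rf$ pointwise on $G$, and Fatou's lemma gives $\|Rf\| \le t\|f\|$. As $t > \sqrt{c}$ was arbitrary, $\calD = \calH$ and $\|R\| \le \sqrt{c}$.

\medskip\noindent
\emph{Step 3: The bound is attained at $\psi$.}
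By Step 2 and the Riesz theorem, $R^*$ is defined on all of $L^2(G)$ and $\|R^*\| \le \sqrt{c}$. Since $\calD = \calH$, conditions \eqref{eq:weak} and \eqref{eq:adjoint} coincide, so $R^* = \dnn_\psi$. Using $\|R\psi\|^2 = c\|\psi\|^2$, we find
\begin{align*}
    \|R^*R\psi - c\psi\|^2
    = \|R^*R\psi\|^2 - 2c\|R\psi\|^2 + c^2\|\psi\|^2
    \le (c^2 - 2c^2 + c^2)\|\psi\|^2 = 0.
\end{align*}
The closed invariant subspace $\{f \in \calH \mid R^*Rf = cf\}$ therefore contains $\psi$, and so it is $\calH$.
\end{proof}

\begin{remark} \label{rem:pointwise}
The formula also holds at almost every $x \in X$ where the scalar integral $\int_G R_\psi[f](g)\,\psi(g(x))\,\dd_r g$ converges absolutely. To see this, put $\gamma := R_\psi[f]$ and $\gamma_n := \gamma\,\mathbf{1}_{\{|\gamma| > 1/n\}}$. Then $|\gamma_n| \le n|\gamma|^2$, so $\gamma_n \in L^1(G)$, and by Fubini's theorem the pointwise and weak integrals with weight $\gamma_n$ agree almost everywhere. Since $\gamma_n \to \gamma$ in $L^2(G)$ and $\dnn_\psi$ is bounded, these integrals tend to $c_\psi f$ in $L^2(X)$, and hence almost everywhere along a subsequence. By dominated convergence, they also tend to the scalar integral wherever it converges absolutely.
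\end{remark}

\section{Discussion}
We proved the reconstruction formula under its original hypotheses, with no assumption of boundedness, unimodularity or separability. The work usually done by Schur's lemma and by its extension to closed operators is done here by the identity \eqref{eq:key}, summed in \eqref{eq:telescope}, together with the convexity of a numerical sequence. We never form a resolvent, a square root, a polar decomposition or a spectral measure, and the operator $R^*R$ is used only through iterates of individual vectors until it is known to be bounded.

The gain is in the proof alone, since the theorem is a case of the classical orthogonality relations. Likewise, the conclusion of Step 1 could be read off from the spectral theorem, or from the results of \citet{Leinfelder1979}. Its proof by \eqref{eq:telescope} is a discrete relative of a familiar fact about half-cylinders \citep{Atiyah1975}: the square-integrable solutions of $v'(s) + Sv(s) = 0$ on $s \ge 0$ detect the positive part of a self-adjoint operator $S$. We have not seen this device used for square-integrable representations. It suits the present problem because \eqref{eq:key} involves only vectors in the domain of $B$, so an unbounded transform requires no separate argument.

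\end{document}
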